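# The Order of Follow-up Needed for Root-*n* Estimation of the Growth Modulation Index Distribution in a Frailty Model with Known Weibull Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase II oncology trials often judge a new agent by the growth modulation index (GMI), the ratio of a patient's times to progression on the new and the previous treatment. Chen et al. (2021) gave a root-$n$ estimator of the probability that GMI exceeds a threshold $r$. It requires that each patient can be followed for $r$ times the previous time to progression, which a trial of bounded length cannot guarantee. We determine how short the follow-up can be in a semiparametric version of their simulation model. Each time is a shared frailty multiplied by an independent error. The first error is Weibull with known shape $1/\sigma$, the second has an arbitrary law, and the frailty law is arbitrary apart from a known bound on its median. We prove that the shortest follow-up giving minimax risk $O(n^{-1/2})$ has exact order $r\{(\log n)^3/\log\log n\}^{\sigma/2}$. The lower bound holds even if the frailty law is revealed. With a fixed follow-up and a gamma frailty of shape $\alpha$, the root-$n$ rate is attainable up to a power of $\log n$, and some loss is unavoidable when $\sigma<1<\alpha\sigma$.

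## 1 Introduction

Many modern cancer drugs slow the growth of a tumor without shrinking it, so their benefit appears as a longer time to progression. This time varies greatly among patients. Von Hoff [1] therefore suggested comparing the time $T_1$ on the new treatment with the same patient's time $T_0$ on the previous one. The ratio $T_1/T_0$ is the growth modulation index (GMI). A trial typically reports $S_{\rm G}(r)=\Pr(T_1/T_0>r)$ at a threshold such as $r=1.3$.

Early analyses applied the Kaplan–Meier method or parametric models directly to the censored ratios [2, 3]. Chen, Burkard, Wu, Kolesar and Wang [4] observed that dividing by $T_0$ makes the censoring dependent. They averaged kernel Kaplan–Meier estimators given $T_0$ and derived a root-$n$ Gaussian limit. Their influence function divides by the conditional probability of being at risk at time $rT_0$. If follow-up ends at $\tau$, that probability is zero whenever $rT_0>\tau$.

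No model-free method avoids this difficulty, which is familiar for successive event times [5]. A censored $T_1$ can be moved anywhere in $(\tau,\infty)$ without changing the data, so $S_{\rm G}(r)$ is determined only within an interval of length $\Pr(T_1>\tau,\,rT_0>\tau)$. Root-$n$ estimation thus requires waiting for nearly all slowly progressing patients. With polynomial tails, the wait can be a power of $n$.

A shared frailty model, such as the one used for the simulations in [4], lets fast progressors stand in for slow ones. The frailty is not observed, however, so it is unclear how much time this saves. For complete data, such models are identified by Kotlarski's lemma and its extensions [6, 7]. For censored repeated durations, root-$n$ estimators of regression coefficients have been obtained by inverse probability weighting [8, 9]. To our knowledge, no earlier work determines the follow-up needed for the GMI distribution when both the frailty and the response to the new treatment are unspecified.

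In this paper, we determine its order when the first time is conditionally Weibull with known shape and the median frailty has a known bound. For exponential first times, the order is $(\log n)^{3/2}/(\log\log n)^{1/2}$, with no condition on the tails of the frailty. Bounded analytic functions play a central role, as they do in population recovery [10] and in the extrapolation of completely monotone functions [11]. Those problems are linear in one unknown measure, whereas ours involves the product of two. Section 2 presents the estimator and the upper and lower bounds. Section 3 treats the simulation design of [4], in which follow-up is fixed. Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methods

We assume that
$$
T_0=\theta U_0,\qquad T_1=\theta U_1,\qquad \Pr(U_0>t)=\exp(-t^{1/\sigma}), \tag{1}
$$
where $\theta,U_0,U_1$ are independent positive variables and $\sigma>0$ is known. The laws of $\theta$ and $U_1$ are unknown. We observe $n$ independent copies of $\{T_0,\min(T_1,\tau),I(T_1\le\tau)\}$. Our upper bounds also cover any censoring time $C_1\ge\tau$. Our lower bounds also cover any $C_1\le\tau$ that is independent of $(T_0,T_1)$.

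The length of follow-up has meaning only relative to a time unit. Let $\mathcal P$ be the class of laws (1) with $\Pr(\theta\le1)\ge1/2$. For a given $r>0$, define the minimax risk
$$
R_n(\tau)=\inf_{\hat S}\sup_{\mathcal P}\big[E\{\hat S-S_{\rm G}(r)\}^2\big]^{1/2}.
$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

It is convenient to put
$$
X=T_0^{1/\sigma},\quad Y=(T_1/r)^{1/\sigma},\quad \Lambda=\theta^{-1/\sigma},\quad U=(U_1/r)^{1/\sigma},\quad L=(\tau/r)^{1/\sigma}.
$$
Given $(\Lambda,U)$, the variable $X$ is exponential with rate $\Lambda$, and $Y=U/\Lambda$ is censored at $L$. Hence
$$
1-S_{\rm G}(r)=\Pr(X\ge Y)=Ee^{-U}=:\psi. \tag{2}
$$
Let $Q$ be the law of $\Lambda$, and let $\mathbb H$ be the open right half of the complex plane. We use the following form of the Paley–Wiener theorem.

**Lemma 1.** *Let $\Psi$ be a bounded analytic function from $\mathbb H$ to a separable Hilbert space. There is a function $\phi[\Psi]$ such that, for every $\lambda>0$ and $X$ exponential with rate $\lambda$,*
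$$
E\phi[\Psi](X)=\Psi(\lambda),\qquad E\|\phi[\Psi](X)\|^2=\int_{\mathbb R}\frac{\|\Psi\{\lambda(1/2+i\xi)\}\|^2}{2\pi(1/4+\xi^2)}\,d\xi\le\sup_{\mathbb H}\|\Psi\|^2. \tag{3}
$$

Suppose that $\lambda\mapsto\Phi(\lambda,y\lambda)$ is bounded and analytic on $\mathbb H$, uniformly in $y>0$. Lemma 1 then gives an unbiased estimator of $E\{\Phi(\Lambda,U)I(U\le L\Lambda)\}$. We therefore seek a function $\Phi(\lambda,u)$ that is negligible for $u>L\lambda$ and whose average over $\lambda$ is close to $e^{-u}$.

Suppose that $Q[1,\infty)\ge p$ for a known $p\in(0,1/2]$. For an integer $m\ge1$, set
$$
b=32m/L,\quad a=b^2/8,\quad N=m+1,\quad B=16N,\quad K=\lceil 8e^3aB+\log(1/p)\rceil,\quad J=\lceil m/K\rceil .
$$
Thus $K\le Cm^3/L^2+\log(1/p)+1$. Define
$$
\omega(\lambda)=\frac{a}{\lambda(\lambda+b)},\qquad w(\lambda)=\Big(\frac{\lambda}{1+\lambda}\Big)^2,\qquad
\varphi_k(\lambda,u)=w^ke^{-u\omega}\sum_{j=0}^{k-1}\frac{(u\omega)^j}{j!}. \tag{4}
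$$
The factor $e^{-u\omega}$ suppresses the censored region. It also introduces a distortion that depends on $Q$, so we first estimate $Q$ from one half of the sample.

Let $\mathcal H$ be the Sobolev space of pairs $(f_1,f_2)$ of functions on $(0,\infty)$, with squared norm $\sum_j\int(|f_j|^2+|f_j'|^2)$. Let $\Xi(\lambda)\in\mathcal H$ be the pair $u\mapsto e^{-u/2}\{\varphi_1(\lambda,u),\varphi_K(\lambda,u)\}$. Let $\hat\Xi$ be the average of $\phi[\Xi](X_i)$ over the first half of the sample. Among probability measures with $Q'[1,\infty)\ge p$, choose $\hat Q$ to minimize $\|\hat\Xi-\int\Xi\,dQ'\|$ to within $1/n$. Because $\mathcal H$ is separable, a countable set of candidates suffices. Put
$$
h_k=\int w^k\,d\hat Q,\qquad D_k(u)=1-h_k^{-1}\int\varphi_k(\lambda,u)\,d\hat Q(\lambda).
$$

Next, we remove the distortion with a truncated geometric series. We control its growth with a version of Herrmann's maximally flat filter [12],
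$$
\chi(u)=\sum_{j=N}^{2N}\binom{2N}{j}s(u)^j\{1-s(u)\}^{2N-j},\qquad s(u)=\Big\{\frac{\sinh(u/B)}{u/B}\Big\}^2 .
$$
Define $\Phi(\lambda,u)=c_1(u)\varphi_1(\lambda,u)+c_2(u)\varphi_K(\lambda,u)$, where
$$
c_1(u)=\frac{e^{-u}\chi(u)}{h_1},\qquad c_2(u)=\frac{e^{-u}\chi(u)D_1(u)}{h_K}\sum_{j=0}^{J-1}D_K(u)^j. \tag{5}
$$
Write $\Psi_y(\lambda)=\Phi(\lambda,y\lambda)$, and let $\mathcal I$ index the second half of the sample. The estimator is
$$
\hat S_{\rm G}(r)=1-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}I(Y_i\le L)\,\phi[\Psi_{Y_i}](X_i). \tag{6}
$$

**Theorem 1.** *Under (1), suppose that $\Pr(\theta\le1)\ge p$, $n\ge2$ and $K\le m$. Then*
$$
\big[E\{\hat S_{\rm G}(r)-S_{\rm G}(r)\}^2\big]^{1/2}\le e^{CK-m}+Cn^{-1/2}\big(p^{-1}+m^{-1/2}e^{CK}\big).
$$

With $m\approx\log n$, the cost of short follow-up is exponential in $(\log n)^3/L^2$. Our main result shows that every estimator pays a cost of this form.

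**Theorem 2.** *Let $\ell=\log n$ and $L=(\tau/r)^{1/\sigma}$, and let $n$ exceed an absolute constant. If $L\ge\ell$, then*
$$
\frac{c}{\sqrt n}\Big\{1+\ell^{-3}\exp\Big(\frac{c\,\ell^3}{L^2}\Big)\Big\}\le R_n(\tau)\le\frac{C}{\sqrt n}\Big\{1+\ell^{-1/2}\exp\Big(\frac{C\ell^3}{L^2}\Big)\Big\}. \tag{7}
$$
*If $L\le\ell$, then*
$$
ce^{-L}\le R_n(\tau)\le Ce^{-cL}. \tag{8}
$$
*The lower bounds also hold for estimators that are given the law of $\theta$.*

**Corollary.** *Let*
$$
\tau_n^*=r\Big\{\frac{(\log n)^3}{\log\log n}\Big\}^{\sigma/2}.
$$
*There are absolute constants $0<A_1<A_2$ with the following properties. If $\tau_n\ge A_2^\sigma\tau_n^*$, then $R_n(\tau_n)=O(n^{-1/2})$. If $\tau_n\le A_1^\sigma\tau_n^*$, then $\sqrt n\,R_n(\tau_n)\to\infty$.*

To obtain the corollary, take $L^2=2C\ell^3/\log\ell$ and $L^2=c\ell^3/(4\log\ell)$ in (7), and note that $R_n(\tau)$ is nonincreasing in $\tau$.

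The lower bound in (7) comes from an explicit frailty law, depending on $n$ and $\tau$, in which half of the patients have $\theta\le1$. Their data alone would be very informative. However, a small group of slower patients has an oscillating frailty density, and their contribution almost cancels that information throughout the follow-up period.

## 3 Example

In the simulations of [4], the scale frailty is gamma with shape $\alpha$, both errors are Weibull with shape $1/\sigma$, and the censoring time is uniform on $(0.85\tau,\tau)$. Follow-up does not grow with $n$. Since $\Pr(T_1>\tau,\,rT_0>\tau)>0$, the GMI distribution in this design is not identified without a model. Under (1), patients with very small frailty provide a remedy, because a fixed follow-up is long on their time scale.

**Theorem 3.** *Fix $\tau$, $r$ and $\sigma$.*

*(a) Let $c_0,\alpha>0$ be given. Uniformly over the laws (1) with $\Pr(\theta\le t)\ge c_0t^\alpha$ for $0<t\le1$, estimator (6), applied in a suitable time unit, has root mean squared error $O\{n^{-1/2}(\log n)^A\}$ for some finite $A$.*

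*(b) Let $\theta$ have a known gamma law with shape $\alpha$, where $\sigma<1<\alpha\sigma$. Fix a Weibull density with shape $1/\sigma$, and fix $\epsilon\in(0,1)$. Consider all densities of $U_1$ lying between $1-\epsilon$ and $1+\epsilon$ times this density. Over this class, $\sqrt n$ times the minimax risk for $S_{\rm G}(r)$ tends to infinity.*

Chen et al. take $\sigma\in\{0.3,0.5\}$ and choose $\alpha$ to give a correlation of $0.3$ or $0.5$. The Pearson correlation of $T_0$ and $T_1$ is $1/\{\alpha(v-1)+v\}$, where $v=\Gamma(1+2\sigma)/\Gamma(1+\sigma)^2$. Reading their correlations in this sense, the smallest of the four values of $\alpha\sigma$ is about $1.33$. Both parts of Theorem 3 therefore apply to all of their scenarios. Once the law of $U_1$ is left unspecified, the root-$n$ rate cannot be attained uniformly there, but at most a power of $\log n$ is lost.

## 4 Discussion

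Without a model, the follow-up needed for root-$n$ estimation of the GMI distribution is governed by the slowest patients. Under model (1), a bound on the median frailty suffices, and follow-up of order $\tau_n^*$ is necessary and sufficient in the minimax sense. Knowing the frailty law does not reduce this worst-case order.

The upper bounds depend on the known Weibull shape and on the independence of $U_1$ and $\theta$. The lower bounds remain valid in every larger model, including the one with unknown $\sigma$. We have not shown that the same follow-up suffices there.

Our results concern rates at a given threshold $r$. The constants in the proofs are very large, so the formula for $\tau_n^*$ is not a design rule for a small trial, and we report no simulations. A practical estimator with confidence intervals, the sharp constant in the corollary, and the exact loss in Theorem 3 are left for future work.

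## Appendix: Proofs of the upper and lower bounds

### Proof of Lemma 1

For each $\delta>0$, the function $\Psi(\lambda)/\lambda$ belongs to the Hardy space $H^2$ of the half-plane $\operatorname{Re}\lambda>\delta$. Apply the Paley–Wiener theorem [13, Theorem 19.2] to each coordinate. It shows that $\Psi(\lambda)/\lambda$ is the Laplace transform of a function $\phi$ with $e^{-\delta x}\phi(x)\in L^2(0,\infty)$. By uniqueness, $\phi$ does not depend on $\delta$. This gives the mean in (3). Plancherel's identity with $\delta=\lambda/2$ gives the second moment, and the weight in the integral has total mass one. ∎

### Proof of Theorem 1

We first bound the filter. It is entire of exponential type at most $4N/B=1/4$. On the imaginary axis,
$$
0\le s\le\min(1,B^2/|u|^2),\qquad 1-s\le|u|^2/B^2 .
$$
On that axis $\chi$ is a binomial tail probability, so $0\le\chi\le\min\{1,(4s)^N\}$ and $1-\chi\le\{4(1-s)\}^N$. Thus the three entire functions $\chi$, $(u/2B)^{2N}\chi$ and $(B/2u)^{2N}(1-\chi)$ are bounded by one there. An entire function of type at most $1/4$ with this property is bounded by $e^{|\operatorname{Re}u|/4}$ everywhere [14, Theorem 6.2.4]. With $v=\max\{1,|u|/(2B)\}$, we obtain for $u\in\mathbb H$
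$$
|\chi(u)|\le e^{\operatorname{Re}u/4}v^{-2N},\qquad |1-\chi(u)|\le e^{\operatorname{Re}u/4}\{|u|/(8N)\}^{2N}. \tag{A1}
$$

We next study $\hat Q$. Note that $\omega=(a/b)\{\lambda^{-1}-(\lambda+b)^{-1}\}$. For $\lambda\in\mathbb H$,
$$
|w|\le1,\qquad |w\omega|\le a,\qquad \operatorname{Re}\omega\ge-1/8,\qquad \operatorname{Re}(\lambda\omega)\ge0. \tag{A2}
$$
It follows from (4) that
$$
|\varphi_k|\le|e^{-u\omega}|\sum_{j<k}\frac{(a|u|)^j}{j!},\qquad \partial_u\varphi_k=-\frac{(w\omega)^ku^{k-1}e^{-u\omega}}{(k-1)!}. \tag{A3}
$$
The condition $K\le m$ implies $a\le1/8$. For real $u>0$ and $\lambda\in\mathbb H$, both $|\varphi_k|$ and $|\partial_u\varphi_k|$ are therefore at most $e^{u/4}$. Hence $\Xi$ is analytic with $\|\Xi\|\le C$, and Lemma 1 gives $E\|\hat\Xi-\int\Xi\,dQ\|^2\le C/n$.

Put $\varepsilon=\|\int\Xi\,d(\hat Q-Q)\|$. The definition of $\hat Q$ gives $\varepsilon\le2\|\hat\Xi-\int\Xi\,dQ\|+1/n$. Since the Sobolev norm dominates the supremum norm,
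$$
E\varepsilon^2\le C/n,\qquad \Big|\int\varphi_k(\lambda,u)\,d(\hat Q-Q)\Big|\le e^{u/2}\varepsilon\quad(u>0;\ k=1,K). \tag{A4}
$$

We now bound the coefficients in (5). Since $w\ge1/4$ on $[1,\infty)$, we have $h_k\ge p4^{-k}$. For real $\lambda>0$ and $u\in\mathbb H$, integrate the derivative in (A3) from $0$ to $u$. This gives $|w^k-\varphi_k|\le(a|u|)^k/k!$, and so $|D_k(u)|\le(4a|u|)^k/(p\,k!)$. Using $p^{-1}\le e^K$, $K!\ge(K/e)^K$ and $K\ge8e^3aB$, we find
$$
|D_1(u)|\le4a|u|/p,\qquad |D_K(u)|\le(v/e)^K,\qquad \Big|\sum_{j<J}D_K(u)^j\Big|\le2v^m. \tag{A5}
$$
Also $a\le K/B$ and $|u|v^{-2}\le\min(|u|,2B)$. Together with (A1), these bounds give
$$
|c_1(u)|\le\frac4p\,e^{-3\operatorname{Re}u/4},\qquad |c_2(u)|\le e^{CK}\min(|u|/m,1)\,v^{-m}e^{-3\operatorname{Re}u/4}. \tag{A6}
$$

From here on, we condition on the first half of the sample. To bound the variance, take $u=y\lambda$ with $y>0$ and $\lambda\in\mathbb H$. By (A2), $|e^{-u\omega}|\le1$. By (A3), $|\varphi_1|\le1$ and $|\varphi_K|\le v^Ke^{2aB}\le v^me^K$. Therefore
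$$
|\Psi_y(\lambda)|\le e^{-3\operatorname{Re}u/4}\{4/p+e^{CK}\min(|u|/m,1)\}.
$$
In particular, (6) is well defined. Given $(\Lambda,U)$, formula (3) bounds the second moment of each summand by
$$
Cp^{-2}+e^{CK}e^{-3U/4}\int_{\mathbb R}\min(U^2/m^2,\xi^{-2})\,d\xi\le Cp^{-2}+e^{CK}/m, \tag{A7}
$$
because the integral equals $4U/m$.

The mean of each summand is $E\{\Phi(\Lambda,U)I(U\le L\Lambda)\}$. We compare it with $\psi$ in three steps, in which $\lambda$ and $u$ are real and positive.

First, suppose that $u>L\lambda$. If $\lambda\ge b$, then $u>32m$. If $\lambda<b$, then $u\omega>aL/(2b)=2m$. Since $0\le\varphi_k\le2^ke^{-u\omega/2}$, (A6) gives $|\Phi(\lambda,u)|\le e^{CK-m}$ in both cases. Removing the indicator thus changes the mean by at most $e^{CK-m}$.

Second, $\Lambda$ and $U$ are independent, so we may integrate over $\lambda$ with $u$ fixed. By (A4) and (A6),
$$
\Big|\int\Phi(\lambda,u)\,d(\hat Q-Q)\Big|\le(4/p+e^{CK}/m)\,\varepsilon .
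$$

Third, summing the geometric series in (5) gives
$$
\int\Phi(\lambda,u)\,d\hat Q=e^{-u}\chi(u)\{1-D_1(u)D_K(u)^J\}.
$$
By (A1),
$$
e^{-u}|1-\chi(u)|\le e^{-3u/4}\{u/(8N)\}^{2N}\le(3e)^{-2N}\le e^{-m}.
$$
Moreover, $0\le D_k(u)\le1$ because $0\le\varphi_k\le w^k$. If $u\le2B$, then $D_K(u)^J\le e^{-m}$ by (A5). If $u>2B$, then $e^{-u}|\chi(u)|\le e^{-m}$ by (A1). The integral is therefore within $2e^{-m}$ of $e^{-u}$ for every $u>0$.

The conditional bias is thus at most $e^{CK-m}+(4/p+e^{CK}/m)\varepsilon$. Combining this with (A4) and (A7) proves the theorem. ∎

### Proof of Theorem 2

*Upper bounds.* Take $p=1/2$. For (7), let $m=\lceil\ell\rceil$ and apply Theorem 1 when $K\le m$. When $K>m$, we have $\ell^3/L^2\ge c\ell$, and the stated bound exceeds one if $C$ is large enough.

For (8), let $m=\lfloor\epsilon L\rfloor$ for a small absolute constant $\epsilon$. Then $K\le C\epsilon^2m+2$. Once $L$ exceeds a constant, we have $K\le m$, and the factor $e^{CK}$ in Theorem 1 is at most $e^{m/4}$. Since $n^{-1/2}\le e^{-m/2}$, the risk is at most $Ce^{-m/4}$. For bounded $L$, the claim is trivial.

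*Lower bounds.* We use Le Cam's two-point bound [15, Theorem 2.2] in the following form. Suppose that two laws of one observation have chi-squared divergence at most $1/n$, and that their values of $\psi$ differ by at least $\delta$. Then every estimator has root mean squared error at least $c\delta$ under one of them. In each pair below, the two laws have the same frailty distribution.

First take $\Lambda=1$. The choices $U=L+1$ and $U=L+2$ give identical data, which proves the lower bound in (8). Letting $U\in\{1,2\}$, with $\Pr(U=1)$ equal to $1/2$ or $(1+n^{-1/2})/2$, gives $R_n(\tau)\ge cn^{-1/2}$.

Now let $L\ge\ell$, and put $M=\ell/500$ and $\rho=M^3/L^2$. We may assume that $M$ is large, and we have $\rho\le M$. We will prove
$$
R_n(\tau)\ge cn^{-1/2}L^{-2}e^{\rho/2}. \tag{A8}
$$
Together with the bound $cn^{-1/2}$, this gives (7) for $L\le\ell^{3/2}$. For larger $L$, the bound $cn^{-1/2}$ alone suffices.

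To construct the frailty, we use the square of the limiting form of the Dolph–Chebyshev pattern [16],
$$
g(z)=\cos^2\{\rho\sqrt{z(z-1)}\}.
$$
This function is entire. On $(0,1)$ it equals $\cosh^2\{\rho\sqrt{z(1-z)}\}$, and at all other real points it lies in $[0,1]$. Further,
$$
|g(z)|\le e^{2\rho(|z|+1)}\le e^{4M}\qquad(|z|\le L^2/M^2). \tag{A9}
$$
Let $\eta=(2\int_0^1g)^{-1}$. We have $g\le e^\rho$ on $(0,1)$ and $g\ge e^{\rho/2}/4$ on $[1/4,3/4]$. Hence
$$
e^{-\rho}/2\le\eta\le4e^{-\rho/2}. \tag{A10}
$$
If $\eta L^2>1/4$, then (A8) already follows from the bound $cn^{-1/2}$. So assume that $\eta L^2\le1/4$.

Put $V=1/\Lambda$. Let $V^2$ have density $\eta g$ on $(0,L^2/M^2)$, and place the remaining mass at $V=L$. Then $\Pr(V\le1)=1/2$, as required, and $\Pr(V=L)\ge1/4$. Given $U=u\ge M$, the atom at $V=L$ produces only censored observations. The conditional density of $(X,Y)$ on $0<y\le L$ is therefore
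$$
2\eta\,u^{-1}g(y^2/u^2)\,e^{-ux/y}. \tag{A11}
$$

Expression (A11) is small at imaginary values of $u$. We reach those values from a real perturbation by using a Gaussian weight, in the manner of Carleman's formulas [17]. Define
$$
\gamma(t)=(60M/\pi)^{1/2}\exp\{-60M(t-2-i\pi/2)^2\}.
$$
Let $\mathcal R$ be the rectangle $0\le\operatorname{Re}t\le4$, $0\le\operatorname{Im}t\le\pi/2$. On its top side, $\gamma$ is a normal density centered at $\operatorname{Re}t=2$. On its vertical sides, $|\gamma|\le(60M/\pi)^{1/2}e^{-90M}$, because $4-\pi^2/4>3/2$. For $f$ analytic near $\mathcal R$, Cauchy's theorem gives
$$
\Big|\int_0^4f(t)\gamma(t)\,dt-\int_0^4f(t+i\pi/2)\gamma(t+i\pi/2)\,dt\Big|\le2e^{-60M}\max_{\mathcal R}|f|. \tag{A12}
$$

Let $\mu$ be the image, under $t\mapsto u=Me^t$, of the signed measure $\exp(Me^t)\operatorname{Re}\gamma(t)\,dt$ on $[0,4]$. Its total variation satisfies $\|\mu\|\le e^{240M}$. Taking $f=1$ in (A12) shows that
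$$
\int e^{-u}\,d\mu(u)\ge1/2. \tag{A13}
$$

Let $d(x,y)$ be the integral of (A11) with respect to $\mu$. Then $d=2\eta\operatorname{Re}\int_0^4f\gamma\,dt$, where
$$
f(t)=u^{-1}g(y^2/u^2)\,e^{u-ux/y},\qquad u=Me^t .
$$
On the top side of $\mathcal R$, $u$ is imaginary and $y^2/u^2<0$, so $|f|\le1$. Throughout $\mathcal R$, we have $\operatorname{Re}u\ge0$ and $M\le|u|\le e^4M$, so (A9) gives $|f|\le e^{(4+e^4)M}\le e^{60M}$. By (A12), $|d|\le6\eta$.

A direct bound using $\|\mu\|$ also gives $|d|\le2\eta\exp\{M(244-x/L)\}$. Use the first bound for $x\le244L$ and the second for $x>244L$. We obtain
$$
|d(x,y)|\le C\eta e^{-x/L}\qquad(x>0,\ 0<y\le L). \tag{A14}
$$

For the moment, allow $U$ to have an atom at infinity, and write $\delta_\infty$ for the unit mass there. Give $U$ one of the two laws
$$
F_\pm=\frac13\Big\{\mathrm{Exp}(1)+\frac{|\mu|}{\|\mu\|}+\delta_\infty\Big\}\pm\delta\{\mu-\mu(\mathbb R)\delta_\infty\}.
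$$
These are probability measures if $\delta\|\mu\|\le1/3$. By (A13), their values of $\psi$ differ by at least $\delta$.

Let $f_\pm$ be the corresponding densities of one observation. On uncensored observations, $f_+-f_-=2\delta\,d(x,y)$. The law of $X$ is the same in both models, so on censored observations $f_+-f_-=-2\delta\int_0^Ld(x,y)\,dy$.

Both models contain a component of weight at least $1/12$ in which $V=L$ and $U\sim\mathrm{Exp}(1)$. In that component, $X$ and $Y$ are independent exponentials with mean $L$. Consequently, $f_\pm\ge cL^{-2}e^{-x/L}$ on uncensored observations and $f_\pm\ge cL^{-1}e^{-x/L}$ on censored ones. By (A14), there is an absolute constant $C_*\ge1$ such that
$$
|f_+/f_--1|\le C_*\delta\eta L^2
$$
everywhere.

Take $\delta=n^{-1/2}/(C_*\eta L^2)$, so that the chi-squared divergence is at most $1/n$. By (A10), $\delta\|\mu\|\le2n^{-1/2}e^{241M}\to0$, so this choice is admissible. The two-point bound and (A10) now give (A8).

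Finally, move the atom at infinity to a finite point and let that point increase. The laws of the sample converge in total variation, and the values of $\psi$ converge. The bound therefore holds with finite $U$ as well. ∎

### Proof of Theorem 3

In this proof, constants may depend on the fixed parameters.

*(a)* Use $t_n=\ell^{-3\sigma/2}$ as the time unit. Then $L=\{\tau/(rt_n)\}^{1/\sigma}$ has order $\ell^{3/2}$, and we may take $p=\min(1/2,c_0t_n^\alpha)$. With $m=\lceil\ell\rceil$, we have $K=O(\log\ell)$. Theorem 1 gives the result.

*(b)* We show that $\psi$ has no square-integrable influence function, following the criterion of van der Vaart [18]. Escanciano [19] applies that criterion to other models with latent heterogeneity.

At the central law, $U$ is exponential with some rate $\beta>0$. For bounded $h$, let $\mathcal Ah$ be the conditional expectation of $h(U)$ given one observation. Suppose, for a contradiction, that
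$$
|E\{h(U)e^{-U}\}|\le C\|\mathcal Ah\|_2\quad\text{for all bounded }h. \tag{A15}
$$
By the Riesz representation theorem, there is a square-integrable function $\phi_0$ of the observation such that $E\{h(U)e^{-U}\}=E(\phi_0\,\mathcal Ah)$ for all bounded $h$.

Take $h(u)=\beta^{-1}e^{(\beta-s)u}$ with $\operatorname{Re}s>\beta$, and put $G_j(z)=E(\Lambda^je^{-\Lambda z})$. We obtain
$$
\frac1{1+s}=E(\phi_0Z_s),\qquad Z_s=I(Y\le L)\frac{G_2(X+sY)}{\beta G_2(X+\beta Y)}+I(Y>L)\frac{G_1(X+sL)}{s\,G_1(X+\beta L)}. \tag{A16}
$$
We will continue this identity to the upper half-plane.

Write $\kappa=1/\sigma>1$, and let $\nu$ be the rate of the gamma frailty. Then $G_j(z)$ is a constant multiple of
$$
\int_0^\infty t^{\alpha-1-j\kappa}\exp(-\nu t-zt^{-\kappa})\,dt .
$$
Rotate the path to $\arg t=\arg z/(1+\kappa)$. For $0<\arg z<\pi$, both $\nu t$ and $zt^{-\kappa}$ then have argument in $(0,\pi/(1+\kappa))$, and $\pi/(1+\kappa)<\pi/2$. This continues $G_j$ analytically to $\operatorname{Im}z>0$, with
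$$
|G_j(z)|\le C\int_0^\infty t^{\alpha-1-j\kappa}\exp\{-c(t+|z|t^{-\kappa})\}\,dt .
$$
Choose $q\in(1/2,1)$ with $q>2-\alpha\sigma$, which is possible because $\alpha\sigma>1$. Since $e^{-x}\le\min(1,x^{-q})$, we get $|G_1(z)|\le C$ and $|G_2(z)|\le C|z|^{-q}$.

Fix $A\ge\max(2,\beta)$, and let $\operatorname{Im}s>0$ and $1/A\le|s|\le A$. For $x\ge AL+1$ and $y\le L$, the log-convexity of $G_j$ on $(0,\infty)$ gives
$$
\frac{|G_j(x+sy)|}{G_j(x+\beta y)}\le\frac{G_j(x-AL)}{G_j(x+AL)}\le\frac{G_j(1)}{G_j(1+2AL)} .
$$
For $x<AL+1$, the densities $\beta G_2(x+\beta y)$ and $G_1(x+\beta L)$ of the observation are bounded below. Also,
$$
\int_0^L\!\!\int_{\mathbb R}|x+sy|^{-2q}\,dx\,dy=C(\operatorname{Im}s)^{1-2q}.
$$
It follows that $E|Z_s|^2\le C_A\{1+(\operatorname{Im}s)^{1-2q}\}$.

By the theorems of Fubini and Morera, $E(\phi_0Z_s)$ is analytic on $\operatorname{Im}s>0$, so (A16) holds throughout that half-plane. At $s=-1+i\delta$, its left side has modulus $1/\delta$, while its right side is $O(\delta^{-1/2})$ as $\delta\downarrow0$. This contradiction shows that (A15) is false.

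Because $|Eh(U)|\le\|\mathcal Ah\|_2$, (A15) also fails for centered $h$. For any $H>0$, we can therefore find a bounded real $h$ with $Eh(U)=0$, $\|\mathcal Ah\|_2\le1$ and $E\{h(U)e^{-U}\}\ge H$. Multiply the density of $U$ by $1+n^{-1/2}h$. For large $n$, the resulting law lies in the stated class. Its chi-squared divergence from the central law is at most $1/n$, and $\psi$ changes by at least $Hn^{-1/2}$. By the two-point bound, the lower limit of $\sqrt n$ times the minimax risk is at least $cH$. Since $H$ is arbitrary, the proof is complete. ∎
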